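\documentclass[a4paper,11pt]{article}
\usepackage[textheight=236mm,textwidth=156mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hsb}{hsb}
\DeclareMathOperator{\conv}{conv}
\newcommand{\rkn}{\rk_+}
\newcommand{\hsc}{\hsb^{\mathrm{sc}}}
\newcommand{\hvar}{\hsb^{\mathrm{var}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Strength of the Rescaled Hyperplane Separation Technique\\ for Bounding the Extension Complexity of Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hyperplane separation bound, the nonnegative nuclear norm bound and Wyner's common information all bound the extension complexity of a polytope from below, and all depend on the choice of slack matrix. We ask which of them is strongest when each is given its best slack matrix. For every $d$-dimensional polytope, we show that hyperplane separation, applied to diagonal scalings of the facet--vertex slack matrix, comes within a factor $d+1$ of anything the three techniques achieve with scalings and redundant rows and columns. The converse fails: on some polytopes, hyperplane separation proves a superpolynomial bound while the other two techniques never exceed $2d$. We also show that redundancy can improve on the best scaling by a factor $d/\mathrm{polylog}\,d$, so the factor $d+1$ is nearly optimal.
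\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities needed to describe a polytope of which $P$ is an affine image. By a theorem of Yannakakis \cite{Yan}, it equals the nonnegative rank of any slack matrix of $P$. Some lower bounds on this rank use only the zero pattern of the matrix. These suffice for the correlation polytope \cite{FMP+,KW}, but not for the matching polytope \cite{Rot} or, according to a recent preprint \cite{ST}, for the spanning tree polytope.

Three well-known techniques also use the values of the entries. The first is Fiorini's \emph{hyperplane separation bound}, with which Rothvo{\ss} \cite{Rot} treated the matching polytope. The second is the \emph{nonnegative nuclear norm bound} of Fawzi and Parrilo \cite{FPa}. The third is (the exponential of) Wyner's \emph{common information} \cite{Wyn}. It was brought to bear on the nonnegative rank in \cite{JSWZ,BP} and studied systematically by Braun, Jain, Lee and Pokutta \cite{BJLP}; see also \cite[Section~7]{YT}.

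None of the three is an invariant of the polytope. Fawzi and Parrilo \cite{FPa,FPb} observe that the last two change when rows and columns are rescaled. Brugger \cite{Bru} shows that hyperplane separation gives only trivial bounds on the canonical slack matrices of spanning tree polytopes and graphic zonotopes. He also proves that normalizing the rows and then the columns never hurts, and he estimates the effect of a redundant row. He leaves open which scalings are best, and how the gain from redundancy compares with the gain from scaling.

A comparison of the techniques on one fixed matrix may therefore say more about the matrix than about the techniques. This suggests the following question: \emph{if every technique may choose its own slack matrix, which one is the strongest?} The closest result that we know of is that the scale-invariant \emph{self-scaled bound} dominates all norm-based bounds \cite{FPb}; a numerical comparison with hyperplane separation is given in \cite{BVG}. This does not order the three techniques among themselves, and we have not found the question in the literature.

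The answer is hyperplane separation. In Section~\ref{sec:prelim} we place the three bounds in one family $\beta_p$, $1\le p\le\infty$, where they correspond to $p=\infty$, $p=2$ and $p=1$. In Section~\ref{sec:scale} we consider any $p$ and any matrix obtained from the facet--vertex slack matrix of a $d$-polytope by rescaling and by forming redundant rows and columns. We prove that its $\beta_p$ is at most $d+1$ times the best hyperplane separation bound attainable by scaling alone (Theorem~\ref{thm:main}). It suffices to scale facet normals and vertices to unit length in a suitable Euclidean structure. Every superpolynomial bound obtained from one of these techniques can thus be obtained from hyperplane separation.

Section~\ref{sec:sep} complements this with two families of polytopes. For the first, $\beta_p$ is at most $2d$ for all $p\le2$ and all choices of matrix, whereas hyperplane separation proves a bound of $d^{\Omega(\log d/\log\log d)}$ (Theorem~\ref{thm:sep}). For the second, redundancy improves on the best scaled hyperplane separation bound by a factor $\Omega(d/\log^{17}d)$ (Theorem~\ref{thm:red}). Together with Theorem~\ref{thm:main}, this settles the worst case of Brugger's question on redundancy up to a polylogarithmic factor.

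Throughout, common information is the unconditioned quantity of \cite{Wyn}. Our results do not cover the version of \cite{BP} that conditions on auxiliary events.

\section{Slack matrices and norm-based bounds}\label{sec:prelim}

The \emph{nonnegative rank} $\rkn(S)$ of a nonnegative matrix $S$ is the least number of terms in a \emph{decomposition} of $S$, by which we mean a finite sum $S=\sum_kR_k$ of nonnegative matrices of rank one. Let $P$ be a polytope of dimension $d\ge1$. Choose for every facet an affine function that is nonnegative on $P$ and defines that facet. The values of these functions at the vertices form the \emph{facet--vertex slack matrix} $S_P$. It has rank $d+1$, and $\xc(P)=\rkn(S_P)$ \cite{Yan}.

A \emph{scaling} of $S$ is a matrix $D_1SD_2$, where $D_1,D_2$ are diagonal with positive diagonal entries. A \emph{variant} of $S$ is a nonzero matrix $USV$ with $U,V$ nonnegative. Variants have nonnegative rank at most $\rkn(S)$. By Farkas' lemma, evaluating affine functions that are nonnegative on $P$ at points of $P$ gives a variant of $S_P$ (or zero). In particular, all slack matrices of $P$, their scalings and their nonzero submatrices are variants of $S_P$.

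We write $\|\cdot\|_p$ for the entrywise $\ell_p$-norm and $p'$ for the conjugate exponent of $p$. For $1<p\le\infty$ and $S\neq0$, let
\[
 \nu_p(S):=\inf\Big\{\sum_k\|R_k\|_p\colon S=\sum_kR_k\text{ is a decomposition}\Big\},
 \qquad
 \beta_p(S):=\Big(\frac{\nu_p(S)}{\|S\|_p}\Big)^{p'} .
\]
For $p<\infty$, every decomposition satisfies $\sum_k\|R_k\|_p^p\le\|S\|_p^p$, so H\"older's inequality gives $\beta_p(S)\le\rkn(S)$. For $p=\infty$ this is immediate. By \cite[Theorem~4]{FPa}, $\beta_2$ is the nonnegative nuclear norm bound. For the hyperplane separation bound $\hsb$ we use its dual form.

\begin{proposition}[see {\cite[Proposition~3]{Bru}}]\label{prop:dual}
For a nonzero nonnegative matrix $S$, the number $\|S\|_\infty\hsb(S)$ is the minimum of $\sum_R\omega_R$ over all representations $S=\sum_R\omega_RR$ with $\omega\ge0$ and 0/1 matrices $R$ of rank one.
\end{proposition}

A nonnegative rank-one matrix with largest entry one is a convex combination of 0/1 matrices of rank at most one. Hence $\hsb=\beta_\infty$. The function $\nu_\infty$ is subadditive and positively homogeneous, and $\nu_\infty(S)\le\rkn(S)\|S\|_\infty$. It does not increase when rows or columns are deleted, repeated, or multiplied by numbers in $[0,1]$. We put
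\[
 \hsc(S):=\sup\{\hsb(T)\colon T\text{ a scaling of }S\},\qquad
 \hvar(S):=\sup\{\hsb(S')\colon S'\text{ a variant of }S\},
\]
and write $\hsc(P)$ and $\hvar(P)$ if $S=S_P$. Appending $\varepsilon I$ to $U$ and to $V$ does not change the largest entry of $USV$ when $\varepsilon$ is small. So $\hvar$ is precisely what one can reach by adding redundant rows and columns to $S$ and then rescaling.

Finally, normalize $S$ to a probability distribution and let $H$ denote Shannon entropy, with natural logarithms. The \emph{common information} $C(S)$ is the infimum of $H(S)-\sum_k\lambda_kH(Q_k)$ over all representations $S=\sum_k\lambda_kQ_k$ as a finite mixture of product distributions. We set $\beta_1(S):=e^{C(S)}$.

\begin{lemma}\label{lem:limit}
For $1<p<\infty$, the function $\beta_p$ is lower semicontinuous on the nonzero nonnegative matrices. Moreover, $\beta_p(S)\to\beta_\infty(S)$ as $p\to\infty$, and $\beta_p(S)\to\beta_1(S)$ as $p\to1$.
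\end{lemma}
\begin{proof}
The first claim holds because $\nu_p$ is the gauge of the compact convex set $\conv\{R\ge0\colon\rk R\le1,\ \|R\|_p\le1\}$. The second follows from $\|R\|_\infty\le\|R\|_p\le(mn)^{1/p}\|R\|_\infty$ for $m\times n$ matrices.

For the third, normalize $S$. A distribution $Q$ has $\|Q\|_p=\exp(-H_p(Q)/p')$, where the R\'enyi entropy $H_p(Q)$ is at most $H(Q)$ and tends to $H(Q)$ as $p\to1$. Thus
\[
 \beta_p(S)=e^{H_p(S)}\inf\Big(\sum_k\lambda_ke^{-H_p(Q_k)/p'}\Big)^{p'},
\]
with the infimum over mixtures as above. By Jensen's inequality, the expression under the infimum is at least $\exp(-\sum_k\lambda_kH(Q_k))$. For a fixed mixture, it converges to this value as $p\to1$. These two facts bound the lower and the upper limit, respectively.
\end{proof}

\section{Scaling by Euclidean length}\label{sec:scale}

Suppose that $S$ has rank $r$ and no zero row or column. Write $S_{ij}=\ip{x^i}{y^j}$ with $x^i,y^j\in\R^r$. Dividing all these vectors by their Euclidean lengths yields a scaling of $S$ with entries in $[0,1]$, which we call a \emph{cosine matrix} of $S$. It depends on the factorization. We choose the factorization by an extremal argument in the spirit of Lewis' change of density \cite{Lew} and Forster's isotropic position \cite{For}.

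\begin{lemma}\label{lem:cos}
Let $S$ be a nonnegative matrix of rank $r$ without zero rows or columns, let $S'=USV$ with entrywise positive $U$ and $V$, and let $1<p<\infty$. There are a cosine matrix $T$ of $S$ and probability vectors $\mu,\eta$ such that $\tau:=\mu^\top T\eta\ge1/r$ and, for every decomposition $T=\sum_kR_k$,
\begin{equation}\label{eq:transfer}
 \frac{\nu_p(S')}{\|S'\|_p}\le\frac1\tau\sum_k\Big(\sum_{i,j}\mu_i\eta_j(R_k)_{ij}^p\Big)^{1/p}.
\end{equation}
\end{lemma}
\begin{proof}
For an invertible $r\times r$ matrix $A$, let $a_i:=\|Ax^i\|_2$ and $b_j:=\|A^{-\top}y^j\|_2$, and put $\Phi(A):=\|Ua\|_p\|V^\top b\|_p$. The function $\Phi$ is invariant under multiplying $A$ by positive scalars. Both families of vectors span $\R^r$ and $U,V$ are positive, so $\Phi(A)\ge c\|A\|_2\|A^{-1}\|_2$ for some $c>0$. Hence $\Phi$ has a minimizer. After changing the factorization, we may assume that it is the identity. Let $\hat x^i:=x^i/a_i$, $\hat y^j:=y^j/b_j$ and $T_{ij}:=\ip{\hat x^i}{\hat y^j}$. With powers of vectors taken entrywise, define the probability vectors
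\[
 \mu_i:=\frac{a_i\big(U^\top(Ua)^{p-1}\big)_i}{\|Ua\|_p^p},\qquad
 \eta_j:=\frac{b_j\big(V(V^\top b)^{p-1}\big)_j}{\|V^\top b\|_p^p}.
\]

For a symmetric matrix $B$, the derivative of $\log\Phi(e^{\varepsilon B})$ at $\varepsilon=0$ is $\sum_i\mu_i\ip{\hat x^i}{B\hat x^i}-\sum_j\eta_j\ip{\hat y^j}{B\hat y^j}$. It vanishes for all such $B$, so
\[
 \sum_i\mu_i\,\hat x^i(\hat x^i)^\top=\sum_j\eta_j\,\hat y^j(\hat y^j)^\top=:\Sigma .
\]
This symmetric $r\times r$ matrix has trace one. Since $0\le T_{ij}\le1$, we obtain
\[
 \tau\ge\sum_{i,j}\mu_i\eta_jT_{ij}^2=\operatorname{tr}(\Sigma^2)\ge1/r .
\]
On the other hand, $S_{ij}=a_iT_{ij}b_j$ and H\"older's inequality give
\begin{equation}\label{eq:tau}
 \tau=\frac{\ip{(Ua)^{p-1}}{S'(V^\top b)^{p-1}}}{\|Ua\|_p^p\,\|V^\top b\|_p^p}\le\frac{\|S'\|_p}{\Phi(I)} .
\end{equation}

Now write $R_k=u^k(v^k)^\top$ with $u^k,v^k\ge0$, and let $\circ$ denote the entrywise product. Then $S'=\sum_kU(a\circ u^k)\big(V^\top(b\circ v^k)\big)^\top$. For $u\ge0$, Jensen's inequality shows that $\big(U(a\circ u)\big)_n^p\le(Ua)_n^{p-1}\sum_iU_{ni}a_iu_i^p$ for every $n$. Summing over $n$ yields $\|U(a\circ u)\|_p^p\le\|Ua\|_p^p\sum_i\mu_iu_i^p$, and the analogous inequality holds for $V^\top$. So $\nu_p(S')$ is at most $\Phi(I)$ times the sum in \eqref{eq:transfer}, and the claim follows from \eqref{eq:tau}.
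\end{proof}

\begin{theorem}\label{thm:main}
Let $S$ be a nonnegative matrix of rank $r$. For every variant $S'$ of $S$ and every $1\le p\le\infty$,
\[
 \beta_p(S')\le r\,\hsc(S).
\]
In particular, $\hsc(P)\le\hvar(P)\le(d+1)\hsc(P)$ for every polytope $P$ of dimension $d\ge1$.
\end{theorem}
\begin{proof}
Zero rows and columns of $S$ may be deleted. By Lemma~\ref{lem:limit}, we may assume that $1<p<\infty$ and that $S'=USV$ with $U,V$ positive. Take $T,\mu,\eta$ from Lemma~\ref{lem:cos}, and let $T=\sum_R\omega_RR$ be optimal in Proposition~\ref{prop:dual}. By \eqref{eq:transfer} and H\"older's inequality,
\[
 \frac{\nu_p(S')}{\|S'\|_p}\le\frac1\tau\sum_R\omega_R(\mu^\top R\eta)^{1/p}
 \le\frac1\tau\,\nu_\infty(T)^{1/p'}\tau^{1/p}=\Big(\frac{\nu_\infty(T)}\tau\Big)^{1/p'} .
\]
As $\|T\|_\infty\le1$ and $\tau\ge1/r$, this gives $\beta_p(S')\le r\hsb(T)$.
\end{proof}

The proof uses only cosine matrices. Up to a factor $r$, the search for a good scaling, which has one parameter for each row and column, thus reduces to the choice of an inner product on $\R^r$. One may afterwards normalize rows and columns as in \cite{Bru} without loss.

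For $p\le2$, Lemma~\ref{lem:cos} gives a second estimate. Call a decomposition \emph{$\kappa$-sparse} if every row and every column is nonzero in at most $\kappa$ of its terms. The total number of terms is not restricted.

\begin{lemma}\label{lem:sparse}
If $S$ has rank $r$ and a $\kappa$-sparse decomposition, then $\beta_p(S')\le(r\kappa)^2$ for every variant $S'$ of $S$ and every $1\le p\le2$.
\end{lemma}
\begin{proof}
We make the same reductions as in the previous proof and take $T,\mu,\eta$ from Lemma~\ref{lem:cos}. Being a scaling of $S$, the matrix $T$ has a $\kappa$-sparse decomposition $\sum_kR_k$. Let $A_k\times B_k$ be the support of $R_k$ and $e_k:=\mu^\top R_k\eta$. The entries of $R_k$ are at most one, so $e_k\le\mu(A_k)\eta(B_k)$, and the $k$th summand in \eqref{eq:transfer} is at most $e_k^{1/p}$. We have $\sum_ke_k=\tau$ and, by the Cauchy--Schwarz inequality,
\[
 \sum_ke_k^{1/2}\le\Big(\sum_k\mu(A_k)\Big)^{1/2}\Big(\sum_k\eta(B_k)\Big)^{1/2}\le\kappa .
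\]
H\"older's inequality now gives $\sum_ke_k^{1/p}\le\tau^{1-2/p'}\kappa^{2/p'}$. Hence $\beta_p(S')\le(\kappa/\tau)^2\le(r\kappa)^2$.
\end{proof}

\section{Separations}\label{sec:sep}

Both of our examples come from one operation on polyhedral cones. It places exponentially many copies of a given cone in a space of small dimension. A 0/1 rank-one matrix in a decomposition can serve only a small fraction of the copies. At any single point, however, most copies have so much slack that they are cheap to decompose.

\subsection{The construction}\label{sec:constr}

Let $k$ be a sufficiently large integer; asymptotic notation in the proofs refers to $k\to\infty$. Let $\Lambda$ be the set of pairs of disjoint subsets of $[k]$, and let $L:=|\Lambda|=3^k$. For $\ell=(A,B)$ and $\ell'=(A',B')$ in $\Lambda$, put
\[
 G(\ell,\ell'):=1-|A\cap B'|,\qquad
 F(\ell,\ell'):=6\,G(\ell,\ell')^2\big(|A\triangle A'|+|B\triangle B'|\big).
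\]
The matrix $G$ is integral, has unit diagonal, and satisfies $\rk G\le k+1$ and $\|G\|_\infty\le k$. The matrix $F$ vanishes on the diagonal and wherever $G$ does, and $F\ge6|G|$ off the diagonal. Further, $\|F\|_\infty\le12k^3$ and $\rk F\le4k(k+1)^2$, because rank is submultiplicative under entrywise products. A set $J\subseteq\Lambda$ is a \emph{clique} if $G(\ell,\ell')\ne0$ for all $\ell,\ell'\in J$.

\begin{proposition}[Kaibel and Weltge \cite{KW}]\label{prop:KW}
Every clique has at most $2^k$ elements.
\end{proposition}

Low-rank matrices without large cliques are also behind the separation of rank and nonnegative rank in \cite{KSZ}. A \emph{fractional partition} assigns weights $\theta_J\ge0$ to the cliques such that $\sum_{J\ni\ell}\theta_J=1$ for all $\ell$. Let $\chi$ be the least total weight of a fractional partition. Then $\chi\ge1.5^k$ by Proposition~\ref{prop:KW}. Subsets of cliques are cliques, so LP duality provides $\lambda\in\R^\Lambda_{\ge0}$ with $\lambda(\Lambda)=\chi$ and $\lambda(J)\le1$ for all cliques $J$.

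A \emph{system} in $\R^\rho$ consists of a finite spanning family $X$, which defines the pointed cone $C=\{w\colon\ip xw\ge0\ \forall x\in X\}$, and a finite family $Y\subseteq C$ such that every $x\in X$ is positive on some $y\in Y$. Its matrix is $M:=(\ip xy)_{x\in X,y\in Y}$. To \emph{normalize} a system, we first rescale each $x$ so that $\max_{y\in Y}\ip xy=1$. We then choose $\rho$ members of $X$ with largest absolute determinant and use them as coordinate functions; this standard device also appears in \cite{Rot1}. Afterwards, $X$ contains the unit vectors and, by Cramer's rule, $X\subseteq[-1,1]^\rho$. In particular, $Y\subseteq[0,1]^\rho$.

In the same way, $Y$ contains a basis of its span in which all members of $Y$ have coefficients in $[-1,1]$. Let $\bar y$ be the sum of this basis. Then $\ip xy\le\ip x{\bar y}$ for all $x\in X$ and $y\in Y$, and hence
\begin{equation}\label{eq:center}
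 1\le\ip x{\bar y}\le\rho,\qquad
 \ip x{w+s\bar y}\ge s-\|w\|_1\qquad(x\in X,\ w\in\R^\rho,\ s\ge0).
\end{equation}

The input of the construction is a normalized system together with matrices $W_1,\dots,W_t\in\R^{\Lambda\times\Lambda}$ that satisfy $W_i\ge F$ and vanish wherever $F$ does. For $z=(z_\ell)_{\ell\in\Lambda}$ with $z_\ell\in\R^\rho$, let $|z_\ell|$ be the sum of the entries of $z_\ell$. Define the linear maps
\[
 w_\ell(z):=\sum_{\ell'}G(\ell,\ell')z_{\ell'},\qquad
 s_{\ell,i}(z):=\sum_{\ell'}W_i(\ell,\ell')|z_{\ell'}|,\qquad
 \varphi_{\ell,i,x}(z):=\ip x{w_\ell(z)+s_{\ell,i}(z)\bar y}
\]
for $\ell\in\Lambda$, $i\in[t]$ and $x\in X$. Let $Z$ be the cone of all $z\ge0$ on which every $\varphi_{\ell,i,x}$ is nonnegative. Let $\pi$ be the linear map whose coordinates are all the $\varphi_{\ell,i,x}(z)$, followed by $\sum_\ell|z_\ell|$. The output is the pointed cone $C^+:=\pi(Z)$ and the polytope $P^+$ consisting of its points with last coordinate one. If $W$ is the matrix obtained by stacking $W_1,\dots,W_t$, then
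\begin{equation}\label{eq:dim}
 \dim C^+\le(k+1)\rho+\rk W+1 .
\end{equation}

The cone $C^+$ is described by the \emph{main} inequalities $\varphi_{\ell,i,x}\ge0$ together with finitely many \emph{auxiliary} inequalities describing $\pi(\{z\colon z\ge0\})$. As a function of $z$, the slack in an auxiliary inequality is a nonnegative combination of the $L\rho$ entries of $z$. So the auxiliary rows of a slack matrix can always be decomposed with $L\rho$ terms.

We begin with a lower bound. For $\ell'\in\Lambda$ and $y\in Y$, let $z^{\ell',y}$ have $y$ in block $\ell'$ and zeros elsewhere. Then
\begin{equation}\label{eq:test}
 \varphi_{\ell,i,x}(z^{\ell',y})=G(\ell,\ell')\ip xy+W_i(\ell,\ell')\,|y|\,\ip x{\bar y}.
\end{equation}
This equals $\ip xy$ if $\ell=\ell'$, and it is nonnegative by \eqref{eq:center} otherwise. Hence $z^{\ell',y}\in Z$. Let $N$ be the matrix whose entry in row $(\ell,x)$ and column $(\ell',y)$ is the average of \eqref{eq:test} over $i\in[t]$.

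\begin{lemma}\label{lem:lower}
We have $\nu_\infty(N)\ge\chi\,\nu_\infty(M)$ and $\|N\|_\infty\le k+\rho^2\big\|\frac1t\sum_iW_i\big\|_\infty$.
\end{lemma}
\begin{proof}
The second claim is immediate from \eqref{eq:center} and \eqref{eq:test}. For the first, note that every diagonal block of $N$ equals $M$, and that block $(\ell,\ell')$ vanishes if $G(\ell,\ell')=0$. Let $N=\sum_R\omega_RR$ be optimal in Proposition~\ref{prop:dual}, with all $\omega_R>0$. Let $J(R)$ be the set of $\ell$ such that $R$ is nonzero in block $(\ell,\ell)$. Since $R$ has rank one, $J(R)$ is a clique. Therefore
\[
 \chi\,\nu_\infty(M)\le\sum_\ell\lambda_\ell\sum_{R\colon\ell\in J(R)}\omega_R=\sum_R\omega_R\,\lambda(J(R))\le\nu_\infty(N).\qedhere
\]
\end{proof}

Upper bounds have to hold at all points of $C^+$, since we do not know the vertices of $P^+$. For $z\in Z$, put $\delta_\ell(z):=\sum_{\ell'\ne\ell}|G(\ell,\ell')|\,|z_{\ell'}|$. Omitting the argument $z$, we have
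\begin{equation}\label{eq:delta}
 \|w_\ell\|_1\le|z_\ell|+\delta_\ell,\qquad s_{\ell,i}\ge6\delta_\ell .
\end{equation}
We say that $\ell$ is \emph{active} at $z$ if $|z_\ell|>\delta_\ell$.

\begin{lemma}\label{lem:upper}
At every $z\in Z$, at most $k+1$ indices are active, and at most one in each clique. There are maps $h_\ell\colon Z\to C$ with the following properties.
\begin{enumerate}
\item[(i)] $h_\ell(z)=0$ unless $\ell$ is active at $z$, and $\ip x{h_\ell(z)}\le4\rho|z_\ell|$ for all $x\in X$.
\item[(ii)] Let $\theta$ be a fractional partition and $h_J:=\sum_{\ell'\in J}h_{\ell'}$. For fixed $\ell$ and $i$, the remainder
\[
 \varphi_{\ell,i,x}(z)-\sum_{J\ni\ell}\theta_J\ip x{h_J(z)}
\]
is a sum of $2\rho+1$ products of a nonnegative function of $x\in X$ and a nonnegative function of $z\in Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Restricted to the active indices, the matrix $(G(\ell,\ell')|z_{\ell'}|)$ is strictly diagonally dominant and hence nonsingular. So at most $\rk G$ indices are active. Two active indices $\ell\neq\ell'$ in one clique would satisfy both $|z_\ell|>|z_{\ell'}|$ and $|z_{\ell'}|>|z_\ell|$, as $G$ is integral.

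For active $\ell$, let $\sigma_\ell$ be the least $\sigma\ge0$ with $w_\ell+\sigma\bar y\in C$, and put $h_\ell:=w_\ell+\sigma_\ell\bar y$. For inactive $\ell$, put $h_\ell:=0$. If $\ell$ is active, then \eqref{eq:center} and \eqref{eq:delta} give
\begin{equation}\label{eq:sigma}
 \sigma_\ell\le\|w_\ell\|_1\le2|z_\ell| ,
\end{equation}
which implies (i). Since $z\in Z$, we also have $\sigma_\ell\le s_{\ell,i}$ for all $i$.

We claim that the remainder in (ii) equals $\ip x{w+s\bar y}$ for some $w\in\R^\rho$ and $s\ge\|w\|_1$ that do not depend on $x$. If $\ell$ is active, then $h_J=h_\ell$ for every clique $J\ni\ell$, and we take $w=0$ and $s=s_{\ell,i}-\sigma_\ell$. If $\ell$ is inactive, let $c_{\ell'}:=\sum_{J\ni\ell,\ell'}\theta_J$. This number is at most one and vanishes if $G(\ell,\ell')=0$, so $c_{\ell'}\le|G(\ell,\ell')|$. We take
\[
 w=w_\ell-\sum_{\ell'\text{ active}}c_{\ell'}w_{\ell'},\qquad
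 s=s_{\ell,i}-\sum_{\ell'\text{ active}}c_{\ell'}\sigma_{\ell'} .
\]
By \eqref{eq:delta} and \eqref{eq:sigma}, $\|w\|_1\le2\delta_\ell+2\delta_\ell$ and $s\ge6\delta_\ell-2\delta_\ell$. This proves the claim.

Finally, let $w^+$ and $w^-$ be the positive and negative parts of $w$. Then
\[
 \ip x{w+s\bar y}=(s-\|w\|_1)\ip x{\bar y}+\sum_{n=1}^\rho w_n^+\big(\ip x{\bar y}+x_n\big)+\sum_{n=1}^\rho w_n^-\big(\ip x{\bar y}-x_n\big),
\]
and all factors are nonnegative.
\end{proof}

\subsection{Common information and the nuclear norm}

Iterating the construction multiplies the hyperplane separation bound by $2^{\Omega(k)}$ in each round. The dimension and the sparsity grow much more slowly.

\begin{theorem}\label{thm:sep}
There is a constant $c>0$ such that, for every sufficiently large $d$, some $d$-dimensional polytope $Q$ satisfies
\[
 \hsc(Q)\ge d^{\,c\log d/\log\log d},
\]
whereas $\beta_p(S')\le2d$ for every variant $S'$ of $S_Q$ and every $1\le p\le2$.
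\end{theorem}
\begin{proof}
Let $k$ be the largest integer with $16^k\le d$. Let $q$ be the largest integer with $(k+1)^{q+3}\le1.1^k$, so that $q=\Theta(k/\log k)$. We define normalized systems $(X_j,Y_j)$ in $\R^{\rho_j}$, with cones $C_j$ and matrices $M_j$, for $j=0,\dots,q$. We start from $X_0=Y_0=\{1\}\subseteq\R$.

Given $(X_j,Y_j)$, apply the construction with $t=1$ and $W_1=F$, and work in the linear span of $C_{j+1}:=C^+$. Let $X_{j+1}$ consist of the main and auxiliary linear forms that do not vanish on this span. By \eqref{eq:test}, this includes all main forms. Let $Y_{j+1}$ consist of the points $\pi(z^{\ell,y})$ and one relative interior point of $C^+$, chosen so small that all main forms are at most one on it. Then normalize. By \eqref{eq:dim}, $\rho_{j+1}\le(k+1)\rho_j+4k(k+1)^2+1$. Solving this recursion gives
\[
 \rho_j\le(k+1)^j\big(4(k+1)^2+2\big)\le(k+1)^{j+3}\le1.1^k\qquad(0\le j\le q).
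\]

By Lemma~\ref{lem:lower}, the normalization divides each main form by at most $13k^3\rho_j^2$, and
\[
 \nu_\infty(M_{j+1})\ge\frac{1.5^k}{13k^3\cdot1.21^k}\,\nu_\infty(M_j)\ge1.2^k\,\nu_\infty(M_j).
\]
Since $\|M_q\|_\infty=1$, we conclude that $\hsb(M_q)\ge1.2^{kq}$.

Next, we show that the function $(x,w)\mapsto\ip xw$ on $X_j\times C_j$, viewed as a matrix with infinitely many columns, has a $\kappa_j$-sparse decomposition, where
\[
 \kappa_0:=1,\qquad\kappa_{j+1}:=(k+1)\kappa_j+4L\rho_j .
\]
This is clear for $j=0$. For the inductive step, fix a preimage $z\in Z$ of each point of $C_{j+1}$. Apply Lemma~\ref{lem:upper} to the partition of $\Lambda$ into singletons. It writes $\varphi_{\ell,1,x}(z)$ as $\ip x{h_\ell(z)}$ plus a remainder. For each $\ell$ separately, insert the sparse decomposition on $X_j\times C_j$ into the first part. A row $(\ell,1,x)$ is nonzero in at most $\kappa_j$ of the resulting terms. A column $z$ is nonzero in at most $(k+1)\kappa_j$ of them, because only active indices contribute. The remainders and the auxiliary rows need at most $L(2\rho_j+1)+L\rho_j\le4L\rho_j$ further terms in total. Normalization does not affect sparsity, so the induction is complete. It follows that
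\[
 \kappa_q\le(k+1)^q+4Lq(k+1)^{q+2}\le5q\cdot3.3^k,\qquad\text{and hence}\qquad\rho_q\kappa_q\le4^k .
\]

Let $P$ be the polytope $P^+$ of the last round. Up to scaling, $S_P$ is a submatrix of the matrix just considered for $j=q$, and it has rank $\rho_q$. By Lemma~\ref{lem:sparse}, every variant of $S_P$ has $\beta_p\le16^k\le d$ for $1\le p\le2$. Moreover, $M_q$ is a variant of $S_P$.

It remains to pad the dimension. Let $Q$ be an iterated pyramid over $P$ of dimension $d$. Up to scaling, $S_Q$ is the direct sum of $S_P$ and an identity matrix of order at most $d$. Every variant of $S_Q$ thus has the form $S'=S_1+S_2$, where $S_1$ is zero or a variant of $S_P$, and $S_2\geq 0$ has $\rkn(S_2)\le d$. For $1<p\le2$, we obtain
\[
 \nu_p(S')\le d^{1/p'}\big(\|S_1\|_p+\|S_2\|_p\big)\le(2d)^{1/p'}\big(\|S_1\|_p^p+\|S_2\|_p^p\big)^{1/p}\le(2d)^{1/p'}\|S'\|_p .
\]
So $\beta_p(S')\le2d$, and Lemma~\ref{lem:limit} extends this to $p=1$. Finally, $M_q$ is also a variant of $S_Q$. Theorem~\ref{thm:main} yields $\hsc(Q)\ge1.2^{kq}/(d+1)=2^{\Omega(k^2/\log k)}$, and $k=\Theta(\log d)$.
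\end{proof}

The pyramids serve only to turn a polynomial upper bound into the linear bound $2d$. The superpolynomial gap is already present for $P$.

\subsection{Redundancy}

We now apply the construction once, with $t$ large. Each $W_i$ will have a few very large entries, placed so that no scaling can avoid them. They disappear when the main inequalities are averaged over $i$.

Let $t:=\lfloor1.2^k\rfloor$, $K:=4k$ and $m:=4t(k+1)$, and identify $[t]$ with $\Z_t$. Given maps $\gamma_c,\gamma'_c\colon\Lambda\to\Z_t$ for $c\in[K]$, put
\[
 E_i(\ell,\ell'):=\big|\{c\in[K]\colon\gamma_c(\ell)+i=\gamma'_c(\ell')\}\big|\qquad(i\in\Z_t).
\]
We say that $(\ell,i)$ \emph{hits} $\ell'$ if $G(\ell,\ell')\ne0$ and $E_i(\ell,\ell')\ge1$. The next lemma follows from the usual probabilistic argument for dispersers.

\begin{lemma}\label{lem:hash}
The maps can be chosen such that, for all distinct $\ell_1,\dots,\ell_m\in\Lambda$ and all $i_1,\dots,i_m\in\Z_t$, there are positions $n'<n$ such that $(\ell_n,i_n)$ hits $\ell_{n'}$.
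\end{lemma}
\begin{proof}
First choose all values $\gamma'_c(\ell)$ independently and uniformly. Fix sets $B_1,\dots,B_K\subseteq\Z_t$ with $\sum_c|B_c|\le tK/2$. By the AM--GM inequality, a given $\ell$ satisfies $\gamma'_c(\ell)\in B_c$ for all $c$ with probability at most $2^{-K}$. The probability that this happens for $2t$ indices $\ell$ and some choice of the sets is at most $2^{tK}L^{2t}2^{-2tK}=(9/16)^{kt}<1$. We may thus fix the maps $\gamma'_c$ so that
\begin{equation}\label{eq:disperse}
 \sum_c|\gamma'_c(\Gamma)|>tK/2\qquad\text{for all }\Gamma\subseteq\Lambda\text{ with }|\Gamma|\ge2t .
\end{equation}

Now fix the two sequences, and let $\Gamma_n:=\{\ell_{n'}\colon n'<n,\ G(\ell_n,\ell_{n'})\ne0\}$. The indices $\ell_n$ with $|\Gamma_n|<2t$ can be coloured greedily with $2t$ colours so that no $\ell_n$ shares its colour with a member of $\Gamma_n$. Each colour class induces a triangular submatrix of $G$ with unit diagonal, and so has at most $k+1$ elements. Hence $|\Gamma_n|\ge2t$ for at least $m/2$ positions $n$.

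Choose all values $\gamma_c(\ell)$ independently and uniformly. For each of these positions, $(\ell_n,i_n)$ hits no member of $\Gamma_n$ with probability $\prod_c(1-|\gamma'_c(\Gamma_n)|/t)$. This is at most $2^{-K}$ by \eqref{eq:disperse} and the AM--GM inequality, and these events are independent. A union bound over all sequences bounds the failure probability by $(Lt)^m2^{-Km/2}\le(3.6/4)^{km}<1$.
\end{proof}

\begin{theorem}\label{thm:red}
There are a constant $c>0$ and polytopes $P$ of arbitrarily large dimension $d$ with
\[
 \hvar(P)\ge\frac{c\,d}{(\log d)^{17}}\,\hsc(P).
\]
\end{theorem}
\begin{proof}
Let $P_0:=\conv\{bb^\top\colon b\in\{0,1\}^{4k}\}$ be the correlation polytope. Put $\rho:=\dim P_0+1=O(k^2)$ and $H_0:=\hvar(P_0)$. The matrix with entries $(1-a^\top b)^2$ for $a,b\in\{0,1\}^{4k}$ is a variant of $S_{P_0}$ \cite{FMP+}. Its entries are at most $16k^2$, and they equal one on the $3^{4k}$ disjoint pairs. By Proposition~\ref{prop:KW} with $4k$ in place of $k$, a rank-one term in a decomposition covers at most $2^{4k}$ of these pairs. So Proposition~\ref{prop:dual} gives $H_0\ge1.5^{4k}/(16k^2)\ge5^k$.

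By Theorem~\ref{thm:main}, some scaling of $S_{P_0}$ with largest entry one has $\nu_\infty\ge H_0/(2\rho)$. Normalizing its rows does not decrease $\nu_\infty$. We thus obtain a normalized system in $\R^\rho$ whose cone $C$ is the cone over $P_0$ and whose matrix satisfies $\nu_\infty(M)\ge H_0/(2\rho)$. Apply the construction to this system with
\[
 W_i(\ell,\ell'):=F(\ell,\ell')\big(1+tE_i(\ell,\ell')\big),
\]
using the maps from Lemma~\ref{lem:hash}, and let $P:=P^+$. For each $c$, the indicator matrix of $\gamma_c(\ell)+i=\gamma'_c(\ell')$, with rows $(\ell,i)$ and columns $\ell'$, has rank at most $t$. So $\rk W\le(1+tK)\rk F$, and \eqref{eq:dim} gives $d:=\dim P=O(k^4t)$.

The matrix $N$ of Lemma~\ref{lem:lower} is a variant of $S_P$. All entries of $\sum_iE_i$ equal $K$, so the average of the $W_i$ is $(1+K)F$ and $\|N\|_\infty=O(k^8)$. Therefore
\begin{equation}\label{eq:varlower}
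 \hvar(P)=\Omega(\chi H_0/k^{10}).
\end{equation}

Now let $T$ be any scaling of $S_P$ with $\|T\|_\infty=1$. We will show that
\begin{equation}\label{eq:scupper}
 \nu_\infty(T)=O(\chi H_0k^3/t).
\end{equation}
Each facet of $P$ is defined by a main or an auxiliary inequality; choose one for each facet. Represent the columns of $T$ by a finite set $Z_0\subseteq Z$, absorbing the column factors into its elements. The main rows of $T$ then have entries $f_{\ell,i,x}\varphi_{\ell,i,x}(z)$ for $z\in Z_0$. Here $f\ge0$, and we set $f_{\ell,i,x}=0$ for inequalities that were not chosen. Put
\[
 f_\ell:=\max_{i,x}f_{\ell,i,x},\qquad g_\ell:=\max_{z\in Z_0}|z_\ell|,
\]
and order $\Lambda$ by nonincreasing $g_\ell$.

Suppose that $\ell'$ precedes $\ell$ and $G(\ell,\ell')\ne0$, so that $W_i(\ell,\ell')\ge6$ for all $i$. Choose $z\in Z_0$ with $|z_{\ell'}|=g_{\ell'}$. By \eqref{eq:center} and \eqref{eq:delta},
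\[
 \varphi_{\ell,i,x}(z)\ge\tfrac56s_{\ell,i}(z)-|z_\ell|\ge\big(\tfrac56W_i(\ell,\ell')-1\big)g_{\ell'}\ge\tfrac23W_i(\ell,\ell')\,g_{\ell'} .
\]
Since $\|T\|_\infty=1$, it follows that
\begin{equation}\label{eq:fg}
 f_{\ell,i,x}\,W_i(\ell,\ell')\,g_{\ell'}\le\tfrac32\quad\text{for all }i,x,\qquad\text{and in particular}\qquad f_\ell\,g_{\ell'}\le\tfrac14 .
\end{equation}
Call $\ell$ \emph{good} if, for every $i$, the pair $(\ell,i)$ hits an index that precedes $\ell$. Otherwise call it \emph{bad}. By Lemma~\ref{lem:hash}, fewer than $m$ indices are bad. A hit means that $W_i(\ell,\ell')\ge6t$, so \eqref{eq:fg} gives $f_\ell g_\ell\le1/(4t)$ for every good $\ell$.

Take a fractional partition of total weight $\chi$ and modify it as follows. Remove the bad indices and the indices with $g_\ell=0$ from all cliques, and make each of them a singleton of weight one. Split each remaining nonempty clique $J$, with first element $\ell^*$, into the classes
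\[
 J_n:=\{\ell\in J\colon2^{-n-1}g_{\ell^*}<g_\ell\le2^{-n}g_{\ell^*}\},\qquad n=0,1,\dots,
\]
each of which inherits the weight of $J$. The result is a fractional partition $\theta$. By \eqref{eq:fg} and the bound for good indices,
\begin{equation}\label{eq:class}
 f_\ell g_\ell\le\tfrac14\min\{1/t,\,2^{-n}\}\qquad(\ell\in J_n).
\end{equation}

Lemma~\ref{lem:upper} now gives $T=T_0+\sum_J\theta_JT_J$, where all summands are nonnegative. The matrix $T_J$ has entries $f_{\ell,i,x}\ip x{h_J(z)}$ in the main rows with $\ell\in J$ and is zero elsewhere. The matrix $T_0$ collects the remainders and the auxiliary rows. Its entries are at most one, so
\[
 \nu_\infty(T_0)\le\rkn(T_0)\le Lt(2\rho+1)+L\rho\le H_0 .
\]
Since $h_J(z)\in C$, each $T_J$ is zero or a variant of $S_{P_0}$, whence $\nu_\infty(T_J)\le H_0\|T_J\|_\infty$. We bound $\|T_J\|_\infty$ in three cases.
\begin{itemize}
\item If $J=\{\ell\}$ with $g_\ell=0$, then $T_J=0$.
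\item If $J=\{\ell\}$ with $\ell$ bad, then $\theta_J=1$. So $T_J\le T$ and $\|T_J\|_\infty\le1$.
\item In a class $J_n$, at most one index is active at any $z$, and the values $g_\ell$ differ by a factor less than two. Lemma~\ref{lem:upper}(i) and \eqref{eq:class} give $\|T_{J_n}\|_\infty\le8\rho\max_{\ell\in J_n}f_\ell g_\ell\le2\rho\min\{1/t,2^{-n}\}$.
\end{itemize}
As $\sum_{n\ge0}\min\{1/t,2^{-n}\}=O(k/t)$, we arrive at
\[
 \nu_\infty(T)\le H_0\big(1+m+O(\chi\rho k/t)\big).
\]
This proves \eqref{eq:scupper}, because $t^2\le\chi$ implies $m=O(\chi k/t)$.

By \eqref{eq:varlower} and \eqref{eq:scupper}, the ratio $\hvar(P)/\hsc(P)$ is $\Omega(t/k^{13})$, and hence $\Omega(d/k^{17})$. By Theorem~\ref{thm:main}, it is also at most $d+1$. Thus $d\to\infty$ and $k=O(\log d)$, which completes the proof.
\end{proof}

The proof of \eqref{eq:scupper} never uses that the columns of $T$ correspond to vertices. On these polytopes, the gain therefore cannot be achieved with scalings and redundant columns alone: redundant inequalities are necessary.

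\section{Concluding remarks}

Once the choice of slack matrix is optimized, hyperplane separation is at least as strong as the nonnegative nuclear norm and common information, up to a factor $d+1$, and it can be superpolynomially stronger. Consequently, a limitation of hyperplane separation that holds for all scalings carries over to the other two techniques, even with redundant inequalities, at a loss of this factor. A limitation proved for one particular slack matrix has no such implication.

Some quantitative questions remain. We have not tried to optimize the exponent $17$ in Theorem~\ref{thm:red}, and we do not know whether the gain from redundancy can be linear in $d$. That theorem shows the factor in Theorem~\ref{thm:main} to be nearly optimal for $p=\infty$; a smaller factor may suffice for $p=1$ or $p=2$. The gap in Theorem~\ref{thm:sep} is quasi-polynomial. Can it be exponential? Finally, the proof of Lemma~\ref{lem:sparse} breaks down for $p>2$, and we do not know whether the optimized bounds $\beta_p$ with $2<p<\infty$ are polynomially equivalent to hyperplane separation.

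\end{document}
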